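# ATTAINABLE RESIDUAL NORMS OF THE GMRES METHOD WITH PRE-ITERATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\rho(m,k)$ be the residual norm for a system $(I-T)x=b$ of order $n$ after $m$ successive approximations and $k$ steps of GMRES. We assume exact arithmetic and an initial residual that generates the whole space. We find all possible tables $\rho(m,k)$, $m+k<n$. Whatever spectrum is prescribed, the only restrictions are the obvious monotonicity and one rule for ties. If only the columns $k\le K$ are prescribed, with reduction factors bounded away from 0 and 1, then $T$ can be chosen nilpotent with $\|T^l\|$ optimal up to a factor independent of $n$. In the worst case this factor must be exponential in $K$. For nonzero eigenvalues of distinct moduli we describe the tables for all $m$, up to a bounded factor and a bounded number of exceptional $m$, both bounds depending on the eigenvalues only. The logarithms of the residual norms follow a piecewise linear path whose slopes descend in the Bruhat order, and every such path occurs. Finally, every admissible table with $m+k<N$ is produced by Jacobi or SOR pre-iterations for standard five-point schemes on an $N\times N$ grid, after one grid line is suitably rescaled.

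*Keywords:* GMRES, pre-iterations, reduced rank extrapolation, prescribed convergence, Bruhat order

*MSC 2020:* 65F10, 65B05, 15A83

## 1. INTRODUCTION

The work and storage of GMRES [S-S 86] increase with each step, whereas a successive approximation $y_{l+1}=Ty_l+b$ always has the same low cost. It is therefore tempting to improve the initial vector by $m$ such pre-iterations and only then to run $k$ steps of GMRES. The resulting residual norms form a table $\rho(m,k)$, which is also the table of reduced rank extrapolation [Si 88].

Zítko [Zi 98] estimated the columns of this table as $m\to\infty$ and recommended pre-iterations on this basis. His estimate is stated for errors and holds for residuals as well. If the eigenvalues of $T$ satisfy $|\lambda_1|>\dots>|\lambda_n|>0$, it reads

$$\rho(m,k)=O(|\lambda_{k+1}|^m).\tag{1.1}$$

Precise asymptotic results were obtained by Sidi [Si 86], [Si 94], and upper bounds for finite $m$ by Sidi and Shapira [Si-Sh 98]. When these results are expressed through eigenvalues, their constants depend on the eigenvectors. The parameters proposed in [Zi 98] for $n=10\,000$ are $m=1000$ and $20\le k\le60$, so $m+k$ is far below $n$. How much of (1.1) survives for finite $m$?

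For the single row $m=0$, Greenbaum, Pták and Strakoš [G-P-S 96] proved that any nonincreasing curve is compatible with any spectrum; see also [A-P-S 98]. Analogous theorems are known for restarted GMRES [V-L 11] and for two curves belonging to two inner products [M-S 25]. The rows of our table, however, come from one matrix, one inner product and one Krylov sequence. As far as we know, their joint behaviour has not been determined before.

Section 2 contains the tools. In Section 3 we characterize the $n(n+1)/2$ entries with $m+k<n$ exactly, stagnation included. The answer does not depend on the spectrum, so in this range eigenvalues alone give no version of (1.1). In Section 4 we bound, from above and from below, how large $T$ has to be to produce the first columns of a table. In Section 5 we treat all $m$ for nonzero eigenvalues of distinct moduli. We replace (1.1) by a two-sided estimate that is uniform in the eigenvectors and holds for all but boundedly many $m$, and we show that everything this estimate allows does occur. Section 6 realizes the tables on rescaled difference equations. Restarts are not considered.

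## 2. AUXILIARY CONSIDERATIONS

Let $T$ be a real matrix of order $n\ge2$ with $1\notin\sigma(T)$. Norms are Euclidean, $\mathbf 1$ is the vector of ones, and arithmetic is exact.

**Algorithm 2.1.**

1) Choose $y_0$ and compute $y_{l+1}=Ty_l+b$ for $l=0,\dots,m-1$.
2) Apply $k$ steps of GMRES to $(I-T)x=b$, starting from $y_m$. Call the result $x_k(m)$.

The residuals $r_l=b-(I-T)y_l$ satisfy $r_l=T^lr_0$. Therefore

$$\rho(m,k):=\|b-(I-T)x_k(m)\|=\min\Big\{\Big\|\sum_{l=0}^k\alpha_lr_{m+l}\Big\|:\ \sum_{l=0}^k\alpha_l=1\Big\}.\tag{2.1}$$

**Assumption 1.** The matrix $Y=(r_0,\dots,r_{n-1})$ is nonsingular.

A *pair* will mean $(T,r_0)$ satisfying Assumption 1. We call $(T,r_0)$ and $(OTO^T,Or_0)$ equivalent if $O$ is orthogonal. Let $G=(g_{ij})_{i,j=0}^{n-1}=Y^TY$. Throughout, $\chi$ is a real monic polynomial of degree $n$ with $\chi(1)\ne0$. The first lemma is standard, cf. [A-P-S 98].

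**Lemma 2.1.** *The equivalence classes of pairs with characteristic polynomial $\chi$ correspond one-to-one to the positive definite matrices $G$.*

*Proof.* These pairs are $T=YC_\chi Y^{-1}$, $r_0=Ye_1$, where $C_\chi$ is the companion matrix and $Y$ is any nonsingular matrix. The product $Y^TY$ determines $Y$ up to an orthogonal left factor. $\square$

For integers $i,j$ let $G[i,j]$ be the principal submatrix of $G$ on the indices in $[i,j]\cap[0,n-1]$. Let $Q[i,j]$ be its inverse, bordered by zeros to order $n$; for an empty index set $Q[i,j]=0$. For $0\le i\le j<n$ write $\rho[i,j]=\rho(i,j-i)$, and put $\rho[i+1,i]=\infty$. The same notation is used for other arrays. The minimum in (2.1) is given by

$$\rho[i,j]^{-2}=\mathbf 1^TQ[i,j]\,\mathbf 1.\tag{2.2}$$

We shall build $G$ one diagonal at a time, using its classical parametrization by Schur parameters, or partial correlations [C 96]. Fix $0\le i<j<n$. Suppose that all entries of $G[i,j]$ except $g_{ij}=g_{ji}$ are given, and that $G[i,j-1]$ and $G[i+1,j]$ are positive definite. Put $H=G[i+1,j-1]$, $p=(g_{li})_{i<l<j}$, $q=(g_{lj})_{i<l<j}$ and

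$$d_1=(g_{ii}-p^TH^{-1}p)^{1/2},\quad d_2=(g_{jj}-q^TH^{-1}q)^{1/2},\quad \gamma=\gamma_{ij}=\frac{g_{ij}-p^TH^{-1}q}{d_1d_2}.$$

For $j=i+1$ the terms with $H$ are absent. The Schur complement of $H$ in $G[i,j]$ is

$$\operatorname{diag}(d_1,d_2)\,\Gamma\,\operatorname{diag}(d_1,d_2),\qquad \Gamma=\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix}.$$

Thus the positive definite completions correspond exactly to $\gamma\in(-1,1)$. Let $u_1=(1,-p^TH^{-1},0)^T/d_1$ and $u_2=(0,-q^TH^{-1},1)^T/d_2$, again bordered by zeros. Put $U=(u_1,u_2)$ and $Q_0=Q[i+1,j-1]$. Block inversion gives

$$Q[i,j-1]=Q_0+u_1u_1^T,\quad Q[i+1,j]=Q_0+u_2u_2^T,\quad Q[i,j]=Q_0+U\Gamma^{-1}U^T.\tag{2.3}$$

The numbers $c=\rho[i+1,j-1]^{-2}$, $s=\mathbf 1^Tu_1$ and $t=\mathbf 1^Tu_2$ do not depend on $\gamma$. By (2.2),

$$\rho[i,j-1]^{-2}=c+s^2,\qquad \rho[i+1,j]^{-2}=c+t^2,\qquad \rho[i,j]^{-2}=c+\psi(\gamma),\tag{2.4}$$

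where

$$\psi(\gamma)=\frac{s^2+t^2-2\gamma st}{1-\gamma^2}=s^2+\frac{(t-\gamma s)^2}{1-\gamma^2}.\tag{2.5}$$

**Lemma 2.2.** *The range of $\psi$ on $(-1,1)$ is*

- *$[\max(s^2,t^2),\infty)$ if $s^2\ne t^2$, each value above the minimum being taken exactly twice;*
- *$(s^2,\infty)$ if $s^2=t^2>0$;*
- *$\{0\}$ if $s=t=0$.*

*Proof.* In the first case we may assume $|s|>|t|$. The minimum $s^2$ is attained at $\gamma=t/s$, and $\psi\to\infty$ at both ends. The equation $\psi(\gamma)=\text{const}$ is quadratic, which gives the count. In the second case $\psi=2s^2/(1\pm\gamma)$. The third case is clear. $\square$

## 3. THE TABLE FOR $m+k<n$

An array of positive numbers $f(m,k)$, where $m,k\ge0$ and $m+k<n$, is an *admissible table of order $n$* if the following holds for all $k\ge1$, with the convention $f(\cdot,-1)=\infty$.

(A1) $f(m,k)\le\min\{f(m,k-1),\,f(m+1,k-1)\}$.

(A2) If $f(m,k-1)=f(m+1,k-1)$, then $f(m,k)$ equals this common value if and only if $f(m+1,k-2)$ does.

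In particular, $f$ is admissible whenever all the inequalities (A1) are strict.

**Theorem 3.1.** *Let $\chi$ be given. There is a pair with characteristic polynomial $\chi$ such that*

$$\rho(m,k)=f(m,k)\quad\text{for all } m+k<n$$

*if and only if $f$ is admissible. If $f$ is admissible and its entries are pairwise distinct, there are exactly $2^{n(n-1)/2}$ such pairs up to equivalence.*

*Proof.* Take $i=m$ and $j=m+k$. By (2.4), the three cases of Lemma 2.2 give the following complete list of possible positive values of $\rho[i,j]$.

- If $\rho[i,j-1]\neq\rho[i+1,j]$, any value not exceeding their minimum.
- If these two numbers are equal and less than $\rho[i+1,j-1]$, any smaller value.
- If both equal $\rho[i+1,j-1]$, this common value only.

These are precisely the conditions (A1) and (A2), which proves necessity.

Conversely, let $f$ be admissible and put $g_{ii}=f(i,0)^2$. Suppose that the entries $g_{ij}$ with $|j-i|<k$ have been chosen so that $G[i,j]$ is positive definite and $\mathbf 1^TQ[i,j]\mathbf 1=f[i,j]^{-2}$ whenever $0\le j-i<k$. For $j-i=k$ the only missing entry of $G[i,j]$ is $g_{ij}=g_{ji}$, and it belongs to no other such block of this size. By the list above it can be chosen so that both properties hold for $[i,j]$ too. At $k=n-1$ we obtain a positive definite $G$, and Lemma 2.1 gives the pair.

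Every solution $G$ arises in this way. If the entries of $f$ are distinct, Lemma 2.2 leaves exactly two choices for each of the $n(n-1)/2$ entries above the diagonal. $\square$

**Examples.** Let $g$ be positive and nonincreasing. Then $f(m,k)=10^mg(k)$ is admissible. Hence, for any spectrum, GMRES may follow the curve $g$, as in [G-P-S 96], while each pre-iteration multiplies the whole curve by ten.

The table with $f(m,0)=2^{-m}$ and $f(m,k)=2^m4^{-nk}$ for $k\ge1$ is admissible too. Here each pre-iteration halves the residual handed to GMRES and doubles every residual that GMRES returns.

**Remark.** With $\chi$ fixed, no larger number of entries can be prescribed freely. Every $\rho(m,k)$, $m\ge 0$, is a semialgebraic function of $G$, so the values of more than $n(n+1)/2$ entries cannot fill an open set. If $\chi(0)\ne0$, the triangle can be moved to start at any row $m_0$ by replacing $r_0$ with $T^{-m_0}r_0$.

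## 4. THE ESTIMATE FOR $\|T^l\|$

Theorem 3.1 says nothing about the size of $T$. In practice $k$ is small and $m$ is large, so we now prescribe only the strip $k\le K$, $m+k<n$, where $1\le K<n$. We fix $0<\delta\le1/2$ and require

$$\delta\le\frac{f(m,k)}{\min\{f(m,k-1),f(m+1,k-1)\}}\le1-\delta\qquad(1\le k\le K).\tag{4.1}$$

Any pair producing $f$ satisfies

$$\|T^l\|\ge\mu_l:=\max_{0\le m<n-l}\frac{f(m+l,0)}{f(m,0)}\qquad(1\le l<n).$$

**Theorem 4.1.** (a) *If a positive array $f$ satisfies (4.1), then there is a pair with $T$ nilpotent, $\rho=f$ on the strip, and*

$$\|T^l\|\le(2/\delta)^{3K}\mu_l\qquad(1\le l<n).$$

(b) *Let $\delta\le1/8$ and $n\ge K+2$. There is an $f$ satisfying (4.1), with all $\mu_l=1$, such that every pair producing it has*

$$\|T\|\ge\tfrac13(6\delta)^{1-K}.$$

*Proof.* (a) We fill in $G$ as in Theorem 3.1, but choose the parameters with care. For $j-i>K$ we take $\gamma_{ij}=0$, which gives the band extension of [D-G 81]. For $j-i\le K$ we have to solve $\psi(\gamma)=\Psi:=f[i,j]^{-2}-c$.

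By symmetry let $|s|\ge|t|$, and put $a=\min\{f[i,j-1],f[i+1,j]\}$, so that $a^{-2}=c+s^2$. From (4.1) we get

$$a^2s^2\ge\delta,\qquad a^2(\Psi-s^2)\ge\delta,\qquad a^2\Psi\le\delta^{-2}.$$

Write $|s|=\sqrt\Psi\cos\alpha$ and $|t|=\sqrt\Psi\cos\beta$ with $0<\alpha\le\beta\le\pi/2$. Both $\cos^2\alpha$ and $\sin^2\alpha$ are at least $\delta^3$. One solution is $\gamma=\pm\cos(\alpha+\beta)$, where $\pm$ is the sign of $st$. For this solution

$$1-\gamma^2\ge\cos^2\alpha\,\sin^2\alpha\ge\frac{\delta^3}2,\qquad\text{so}\qquad\frac{1+|\gamma|}{1-|\gamma|}\le h:=(2/\delta)^3.$$

For arbitrary integers $i<j$ put

$$M_{ij}=2Q[i,j]-Q[i,j-1]-Q[i+1,j],$$
$$N_{ij}=Q[i,j-1]+Q[i+1,j]-2Q[i+1,j-1].$$

If $0\le i<j<n$, then (2.3) gives $M_{ij}=U(2\Gamma^{-1}-I)U^T$ and $N_{ij}=UU^T$. The eigenvalues of $2\Gamma^{-1}-I$ are $(1+\gamma)/(1-\gamma)$ and its reciprocal. If $i<0$ or $j\ge n$, then $M_{ij}=N_{ij}\succeq0$. Thus $h^{-1}N_{ij}\preceq M_{ij}\preceq hN_{ij}$ in all cases, and $M_{ij}=N_{ij}$ for $j-i>K$.

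Let $P_k=\sum_{i\in\mathbb Z}(Q[i,i+k]-Q[i,i+k-1])$. For $k\ge1$ we have $\sum_iM_{i,i+k}=2P_k$ and $\sum_iN_{i,i+k}=2P_{k-1}$. Hence

$$h^{-K}P_0\preceq P_{n-1}\preceq h^KP_0.$$

Here $P_0=\operatorname{diag}(g_{ii}^{-1})$, while $P_{n-1}=\sum_{j=0}^{n-1}(Q[0,j]-Q[0,j-1])=G^{-1}$. Consequently the matrix $S$ with columns $r_l/\|r_l\|$ satisfies $\|S\|\|S^{-1}\|\le h^K$.

Take $\chi(z)=z^n$. Then $T=SWS^{-1}$, where $W$ is the shift with weights $f(m+1,0)/f(m,0)$. Since $\|W^l\|=\mu_l$, the assertion follows.

(b) Let $\eta_1=1/2$, let $\eta_l=\delta$ for $l\ne1$, and put $f[i,j]=\eta_i\eta_{i+1}\cdots\eta_{j-1}$, $f[i,i]=1$. The quotient in (4.1) is $\max(\eta_i,\eta_{j-1})$, so (4.1) holds.

Consider any pair producing $f$. From (2.5) and (2.4) we obtain

$$\big||s|-|t|\big|\le\sqrt{\Psi(1-\gamma_{ij}^2)}\le|s|+|t|,\qquad s^2\le\eta_{j-1}^2\Psi,\qquad t^2\le\eta_i^2\Psi,$$

and also $t^2\ge\eta_i^2(1-\eta_{j-1}^2)\Psi$ if $j\ge i+2$. Therefore, within the strip,

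$$\sqrt{1-\gamma_{0j}^2}\le2\delta\quad(j\ne2),\qquad \sqrt{1-\gamma_{1j}^2}\ge\tfrac12\sqrt{1-\delta^2}-\delta\ge\tfrac13\quad(j\ge3).$$

For $[i,j]=[1,2]$ we have $s=t=1$ and $\Psi=4$, so $\gamma_{12}=-1/2$.

Let $h_{ij}$ be the distance of $r_i$ from $\operatorname{span}\{r_{i+1},\dots,r_j\}$. The Schur complement in Section 2 shows that $h_{ij}=h_{i,j-1}(1-\gamma_{ij}^2)^{1/2}$, and $h_{ii}=1$. Thus $h_{0,K}\le(2\delta)^{K-1}$ and $h_{1,K+1}\ge3^{-K}$. It remains to observe that $h_{1,K+1}\le\|T\|h_{0,K}$. $\square$

**Remark.** Suppose that $\mu_l\le B\vartheta^l$ with fixed $B$ and $\vartheta<1$. Then in (a) both $\|I-T\|$ and $\|(I-T)^{-1}\|\le\sum_l\|T^l\|$ are bounded independently of $n$. So the condition number $\kappa$ in [Zi 98, Theorem 4.1] stays bounded, and the *error* norms equal $f(m,k)$ up to a bounded factor on arbitrarily long strips.

## 5. THE BEHAVIOUR OF THE TABLE FOR ALL $m$

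We now describe what can happen between the free triangle of Section 3 and the limit (1.1).

**Assumption 2.** The eigenvalues of $T$ are fixed real numbers, different from 1, with $|\lambda_1|>\dots>|\lambda_n|>0$.

Put $a_i=\log|\lambda_i|$ and $\nu=\min_i(a_i-a_{i+1})$. In this section all constants, including those in $O(\cdot)$, depend on the eigenvalues only.

A *sorting step* changes a permutation $w$ of $\{1,\dots,n\}$ by interchanging its values at two positions $k<k'$ with $w(k)>w(k')$. It reduces the number of inversions. These steps generate the Bruhat order.

A *profile* is a continuous map $F=(F_1,\dots,F_n):[0,\infty)\to\mathbb R^n$ with $F_1\ge\dots\ge F_n$, for which there are points $0=\tau_0\le\dots\le\tau_L<\tau_{L+1}=\infty$ and permutations $w_0,\dots,w_L$ such that

- $F_k'=a_{w_s(k)}$ on $(\tau_s,\tau_{s+1})$ for all $k$ and $s$;
- each $w_{s+1}$ arises from $w_s$ by a sorting step.

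Necessarily $L\le n(n-1)/2$ and $w_L$ is the identity. The estimate (1.1) corresponds to the last piece.

**Theorem 5.1.** *Under Assumptions 1 and 2 there is a constant $C$, depending only on the eigenvalues, with the following properties.*

(a) *For every pair there is a profile $F$ such that*

$$\big|\log\rho(m,k)-F_{k+1}(m)\big|\le C\qquad(k=0,\dots,n-1)\tag{5.1}$$

*holds for all integers $m\ge0$ with at most $C$ exceptions.*

(b) *For every profile $F$ there is a pair for which (5.1) holds with at most $C$ exceptions.*

Profiles are a real counterpart of the Hecke paths by which Kapovich and Millson [K-M 08] characterized projections of geodesics in Euclidean buildings. Our proof of (b) is an analogue of their unfolding. The form of the statement, with a bounded error in both directions, follows Roy's theorem in the geometry of numbers [R 15]. Neither result is used below.

We need a lemma on volumes. For independent vectors $x_1,\dots,x_n$ and an index set $J$, let $x_J=\bigwedge_{i\in J}x_i$, so that $\|x_J\|$ is the volume they span; $\|x_\emptyset\|=1$. We write $J-i+l$ for $(J\setminus\{i\})\cup\{l\}$. The identity for $\theta_{il}$ in the proof is that of [G-E 96], and part (i) is modelled on an inequality for valuated matroids [M 96].

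**Lemma 5.1.** *Fix $J$, put $\theta_{il}=\|x_{J-i+l}\|/\|x_J\|$ for $i\in J$, $l\notin J$, and let $c_n=(n+1)^n$.*

(i) *If $|J'|=|J|$, there is a bijection $\beta:J\setminus J'\to J'\setminus J$ with*
$$\|x_{J'}\|\le c_n\|x_J\|\prod_{i\in J\setminus J'}\theta_{i\beta(i)}.$$

(ii) *If $|J'|=|J|+1$, there are $l\notin J$ and an injection $\beta:J\setminus J'\to J'\setminus J$ with*
$$\|x_{J'}\|\le c_n\|x_{J+l}\|\prod_{i\in J\setminus J'}\theta_{i\beta(i)}.$$

*Proof.* For $l\notin J$ write $x_l=\sum_{i\in J}c_{il}x_i+z_l$, with $z_l$ orthogonal to all $x_i$, $i\in J$. Put $h_i=\|x_J\|/\|x_{J-i}\|$. Then

$$\theta_{il}^2=c_{il}^2+\|z_l\|^2/h_i^2,\qquad\|x_{J+l}\|=\|x_J\|\|z_l\|.$$

Substitute these decompositions for all $l\in J'\setminus J$ into $x_{J'}$ and expand into at most $c_n$ terms. In a nonzero term the indices $l$ of some set $Z$ contribute $z_l$. The others contribute $c_{il}x_i$ with distinct $i\in J\setminus J'$. Let $E$ be the set of unused indices of $J\setminus J'$.

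Adjoining $x_i$ to any subfamily indexed by a part of $J-i$ multiplies its volume by at least $h_i$. Hence $\|x_{J\setminus E}\|\le\|x_J\|/\prod_{i\in E}h_i$, and the norm of the term is at most

$$\|x_J\|\,\prod|c_{il}|\,\prod_{l\in Z}\|z_l\|\Big/\prod_{i\in E}h_i.$$

We have $|Z|=|E|$ in (i) and $|Z|=|E|+1$ in (ii). Match the elements of $E$ with distinct elements of $Z$, and use $|c_{il}|\le\theta_{il}$ and $\|z_l\|/h_i\le\theta_{il}$. The largest term gives the assertion. $\square$

The pairs under consideration are exactly $T=V\operatorname{diag}(\lambda_i)V^{-1}$, $r_0=V\mathbf 1$, with $V$ nonsingular. Put $\Omega(t)=\operatorname{diag}(e^{a_it})$, let $x_i(t)$ be the columns of $V\Omega(t)$, and define

$$\varphi_k(t)=\max_{|J|=k}\log\|x_J(t)\|,\qquad\Phi_k=\varphi_k-\varphi_{k-1}.$$

The $x_J(t)$ with $|J|=k$ are the columns of the $k$-th compound matrix of $V\Omega(t)$. Its norm is the product $\sigma_1\cdots\sigma_k$ of the $k$ largest singular values. Hence

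$$\Phi_k(t)=\log\sigma_k(V\Omega(t))+O(1).\tag{5.2}$$

Each $\varphi_k$ is the maximum of $\binom nk$ affine functions. The corners of all the $\varphi_k$ therefore cut $[0,\infty)$ into at most $2^n$ intervals, which we call *phases*. In each phase fix sets $J_k$ that attain the maxima throughout it. Let $d(t)$ be the distance from $t$ to the nearest endpoint of a phase.

**Lemma 5.2.** *There is a constant $C_0$ such that $J_0\subset J_1\subset\dots\subset J_n$ in every phase of length at least $2C_0$, and*

$$\log\rho(m,k)=\Phi_{k+1}(m)+O(1)\qquad\text{whenever }d(m)\ge C_0,\ 0\le k<n.\tag{5.3}$$

*Proof.* For $J=J_k$, each $\theta_{il}(t)$ is a constant multiple of $e^{(a_l-a_i)t}$ and is at most 1 on the phase. Thus $\theta_{il}(t)\le e^{-\nu d(t)}$. If $c_ne^{-\nu d(t)}<1$, Lemma 5.1 (ii) shows that a maximizing set of size $k+1$ must contain $J_k$. This proves the first assertion. Lemma 5.1 (i) gives

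$$\|x_{J'}(t)\|\le c_ne^{-\nu d(t)}\|x_{J_k}(t)\|\qquad(|J'|=k,\ J'\ne J_k).\tag{5.4}$$

The number $\rho(m,k)$ is the distance of $r_m$ from the span of the vectors $(I-T)r_{m+j}$, $0\le j<k$. Writing it as a quotient of volumes, we get

$$\rho(m,k)=\frac{\|r_m\wedge\dots\wedge r_{m+k}\|}{\|(I-T)r_m\wedge\dots\wedge(I-T)r_{m+k-1}\|}
=\frac{\big\|\sum_{|J|=k+1}\pm\Delta_J\,x_J(m)\big\|}{\big\|\sum_{|J|=k}\pm\Delta_J\prod_{i\in J}(1-\lambda_i)\,x_J(m)\big\|},$$

where $\Delta_J$ is the Vandermonde determinant of the $\lambda_i$, $i\in J$. (Expansions of this kind underlie [Si 86].) The moduli of all coefficients are nonzero constants. By (5.4), if $C_0$ is large enough, the terms with $J_{k+1}$ and $J_k$ are at least twice as large as the rest of their sums. This gives (5.3). $\square$

Only $O(1)$ integers $m\ge0$ have $d(m)<C_0$. They are the exceptions in Theorem 5.1.

*Proof of Theorem 5.1* (a). By (5.3) it suffices to find a profile at distance $O(1)$ from $\Phi$. Put $P=2^n$, $\alpha=n(a_1-a_n)$ and $L_0=2C_0$. Choose constants $L_0<L_1<\dots<L_P$ with

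$$\nu L_{q+1}>\alpha PL_q+\log c_n.\tag{5.5}$$

There are fewer than $P$ bounded phases, so for some $q<P$ no phase has its length in $[L_q,L_{q+1})$. Call a phase *long* if its length is at least $L_{q+1}$. The last phase is long, and the phases that are not long have total length at most $PL_q$. By Lemma 5.2, a long phase determines a permutation $w$ with $J_k=\{w(1),\dots,w(k)\}$, and there $\Phi_k'=a_{w(k)}$.

Take two successive long phases, with permutations $w,w'$ and maximizing $k$-sets $J,J'$. Let the first end at $t$. The second begins at some $t'\le t+PL_q$, and $\|x_{J'}(t')\|\ge\|x_J(t')\|$. Hence $\|x_{J'}(t)\|\ge e^{-\alpha PL_q}\|x_J(t)\|$. Lemma 5.1 (i) now gives a bijection $\beta$ with

$$\prod_{i\in J\setminus J'}\theta_{i\beta(i)}(t)\ge e^{-\alpha PL_q}/c_n.$$

All factors are at most 1. A factor with $\beta(i)>i$ would have decreased at rate at least $\nu$ throughout the first phase. It would be at most $e^{-\nu L_{q+1}}$, contrary to (5.5). So $\beta(i)<i$ for all $i$.

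It follows that, for every $k$, the increasing rearrangement of $w'(1),\dots,w'(k)$ is termwise at most that of $w(1),\dots,w(k)$. By the tableau criterion [B-B, Theorem 2.6.3], this implies that $w'$ is reached from $w$ by a sequence of sorting steps, possibly empty.

Define a continuous $\tilde F$ by $\tilde F(0)=\Phi(0)$ and by $\tilde F_k'=a_{w(k)}$ on each long phase and on the run of short phases just before it. Then $\tilde F=\Phi+O(1)$. By (5.2), $\tilde F_k\ge\tilde F_{k+1}-C_1$ for a constant $C_1$. Hence $F_k=\tilde F_k-kC_1$ is the required profile.

(b) By (5.2) and (5.3) it suffices to construct $V$ with

$$\log\sigma_k(V\Omega(t))=F_k(t)+O(1)\qquad(k=1,\dots,n)\tag{5.6}$$

for all $t\ge0$. Call a matrix *moderate* if it and its inverse have norm $O(1)$. Multiplication by a moderate matrix changes each $\log\sigma_k$ by $O(1)$.

Let $u\ge0$. If $B$ is moderate and upper triangular, then $\Omega(-u)B\Omega(u)$ is moderate. If $N$ is moderate and lower triangular, then $\Omega(u)N\Omega(-u)$ is moderate. Indeed, these conjugations enlarge no entry of the matrix or of its inverse.

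Let $D_s(t)$ be the diagonal matrix whose entry with index $i=w_s(k)$ is $\exp(F_k(\tau_s)+a_i(t-\tau_s))$. On $[\tau_s,\tau_{s+1}]$ its singular values are $e^{F_k(t)}$. We construct matrices $V_s$ such that (5.6) holds for $V_s$ on $[0,\tau_s]$ and

$$V_s\Omega(\tau_s)=M\,D_s(\tau_s)\,B,\tag{5.7}$$

where $M$ is moderate and $B$ is moderate and upper triangular. The bounds deteriorate with $s$, but there are at most $n(n-1)/2$ steps. We start with $V_0=D_0(0)$.

By the observation on conjugation, a factorization of the form (5.7) holds with $\tau_s$ replaced by any $t\ge\tau_s$. Thus (5.6) holds for $V_s$ up to $\tau_{s+1}$. If $s=L$, we are done.

Otherwise put $\tau=\tau_{s+1}$ and write $V_s\Omega(\tau)=MDB$ with $D=D_s(\tau)$. The next sorting step interchanges values $j=w_s(k)>i=w_s(k')$ with $k<k'$. Therefore $\xi:=D_{ii}\le\eta:=D_{jj}$, and $D_{s+1}(\tau)$ is $D$ with these two entries interchanged.

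The leading principal minors of the triangular matrix $B^{-1}$ are bounded away from zero. For a small constant $\varepsilon>0$ the same is true of $B^{-1}(I+\varepsilon e_je_i^T)$. So this matrix has an LU factorization $NU$ with moderate factors. Put

$$V_{s+1}=V_s\Omega(\tau)N\Omega(-\tau).$$

For $t\le\tau$ we have $V_{s+1}\Omega(t)=V_s\Omega(t)\cdot\Omega(\tau-t)N\Omega(t-\tau)$, so (5.6) is preserved on $[0,\tau]$. Moreover,

$$V_{s+1}\Omega(\tau)=MDBN=M\,D(I+\varepsilon e_je_i^T)\,U^{-1}.$$

In the rows and columns $i,j$, the matrix $D(I+\varepsilon e_je_i^T)$ is

$$\begin{pmatrix}\xi&0\\ \varepsilon\eta&\eta\end{pmatrix}
=\begin{pmatrix}\xi/(\varepsilon\eta)&-1/\varepsilon\\ 1&0\end{pmatrix}
\begin{pmatrix}\eta&0\\0&\xi\end{pmatrix}
\begin{pmatrix}\varepsilon&1\\0&1\end{pmatrix}.$$

The first factor is moderate because $\xi\le\eta$. The last is moderate and upper triangular. This is (5.7) for $s+1$, and $V=V_L$ satisfies (5.6). $\square$

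**Example.** Let $1\le k\le n-2$ and $0<\tau<\tau'$. At the positions $(1,k+1,n)$ perform the sorting steps

$$(n,k+1,1)\to(n,1,k+1)\to(k+1,1,n)\to(1,k+1,n),$$

the first at time $\tau$ and the other two at time $\tau'$. All other positions are fixed points. If the numbers $F_j(0)$ are far enough apart, this defines a profile. In the sense of (5.1), $\rho(m,k)$ then has the rate $|\lambda_{k+1}|$ of (1.1) up to $\tau$, the unaccelerated rate $|\lambda_1|$ from $\tau$ to $\tau'$, and the rate $|\lambda_{k+1}|$ again afterwards. Observing the predicted rate for a long time therefore does not show that the asymptotic regime has begun. No bound on $\|T\|$ is claimed in Theorem 5.1 (b).

**Remark.** The exceptions cannot be removed. Apply Theorem 3.1 to $f(m,k)=R^m2^{-k}$ with $R$ large. Since profiles have bounded slopes, (5.1) fails for at least $n-1$ values of $m$.

Distinct moduli are needed too. For $T=\begin{pmatrix}0&\lambda^2/R\\ R&0\end{pmatrix}$ and $r_0=e_1$, the eigenvalues are $\pm\lambda$ and $\rho(2j+1,0)=R\,\rho(2j,0)$ for every $j$. For large $R$ there are infinitely many exceptions.

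## 6. DISCRETIZED CONVECTION-DIFFUSION EQUATIONS

Structure may restrict the behaviour of GMRES, as is shown for tridiagonal Toeplitz systems in [C-S 26]. We finish by showing that the five-point structure used in the experiments of [Zi 98] excludes no admissible table of order $N$.

Let $A$ be the matrix of a five-point scheme on an $N\times N$ grid, ordered by grid lines. It is block tridiagonal with blocks $A_{ij}$ of order $N$. Split $A=D-C_L-C_U$ into its diagonal, strictly lower and strictly upper parts.

**Assumption 3.** The matrices $A$, $D$ and all $A_{j,j+1}$ are nonsingular.

This holds for the discrete Laplacian, and for central differences applied to the equation of [Zi 98, Section 6] on a fine grid. Let $T$ be either the Jacobi matrix $D^{-1}(C_L+C_U)$ or the SOR matrix $(D-\omega C_L)^{-1}(\omega C_U+(1-\omega)D)$, $\omega\ne0$.

Put $S_\theta=\operatorname{diag}(\theta I_N,I_N,\dots,I_N)$. Passing from $A$ to $S_\theta^{-1}AS_\theta^{-1}$ changes the units on the first grid line and preserves symmetry if it is present. The iteration matrix becomes $T_\theta=S_\theta TS_\theta^{-1}$, which has the same spectrum as $T$. Assumptions 1 and 2 are not used here.

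**Theorem 6.1.** *Let Assumption 3 hold and let $f$ be an admissible table of order $N$. For every sufficiently large $\theta$, depending on $f$ and $T$, there is an initial residual for which Algorithm 2.1 with the matrix $T_\theta$ gives $\rho(m,k)=f(m,k)$ for all $m+k<N$.*

*Proof.* In both cases the blocks of $T$ satisfy $T_{ij}=0$ for $j>i+1$, and every $T_{i,i+1}$ is nonsingular. For SOR this holds because $T$ is the product of a nonsingular block lower triangular matrix and a block upper bidiagonal matrix with superdiagonal blocks $-\omega A_{i,i+1}$.

Let $\pi r$ denote the first block of $r\in\mathbb R^{N^2}$. The vector $\pi T^lr$ depends only on the first $l+1$ blocks of $r$, and the last of them enters through the nonsingular matrix $T_{12}\cdots T_{l,l+1}$. Hence

$$r\mapsto Z=(\pi r,\pi Tr,\dots,\pi T^{N-1}r)$$

is a linear bijection onto the $N\times N$ matrices. The remaining rows of $(r,Tr,\dots,T^{N-1}r)$ form a matrix $W(Z)$ that depends linearly on $Z$.

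For $r_0=\theta^{-1}S_\theta r$, the Gram matrix of $r_0,T_\theta r_0,\dots,T_\theta^{N-1}r_0$ is

$$Z^TZ+\theta^{-2}W(Z)^TW(Z).\tag{6.1}$$

Let $G$ be a positive definite matrix constructed from $f$ in Theorem 3.1. Restrict $Z$ to symmetric matrices and regard $\theta^{-2}$ as a parameter. When this parameter is zero, (6.1) equals $G$ at $Z=G^{1/2}$. The derivative there, $H\mapsto G^{1/2}H+HG^{1/2}$, is invertible. By the implicit function theorem, for all large $\theta$ there is a $Z$ for which (6.1) equals $G$. By (2.2) the table is then $f$. $\square$

The benefit of pre-iterations observed in [Zi 98] thus cannot be deduced, for $m+k<N$, from the spectrum and the sparsity pattern alone. It also depends on the scaling of the unknowns.
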